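# Infinite-Horizon Reachability Verification for Stochastic Discrete-time Systems on Bounded Sets via Robust c-Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns certified bounds on the probability that a stochastic discrete-time system, evolving in a bounded invariant subset of $\mathbb R^n$, ever enters a target set. The standard conditions for upper bounds, including the equation relaxations and $k$-inductive conditions of Xue (2023), need an exact supermartingale. Even for a simple bistable system, no polynomial satisfies them with a bound below one. We show that a $c$-martingale, normally a finite-horizon tool, is enough if its inequalities hold between all states at distance at most $3\delta$. The cost is an additive term $cT$, where the optimal constant $T$ depends only on a covering number and on a small-ball probability $p>0$ of the noise. The new condition is convex and contains the earlier ones. For fixed $n$ and Borel dynamics, polynomials of degree $O(\delta^{-n-1}\ln\frac1p+\delta^{-1}\ln\frac2{\delta\varepsilon})$ certify upper and lower bounds within $\varepsilon$ of the extreme reachability probabilities under state perturbations of size $6\delta$. For $p\le\delta\le1/24$, this order is optimal for conditions of this form. A second convex condition needs degree only $O(\delta^{-1}\ln\frac{2S}{\delta\varepsilon})$ when an expected transient time $S$ is finite.

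## 1 Introduction

A basic question about a randomly disturbed system is how likely it is to enter a given set at some time. An upper bound on this probability is a safety guarantee, and a lower bound is a guarantee of progress. Barrier certificates establish such bounds through functional inequalities, which become convex programs when the certificate is a polynomial.

For upper bounds over the infinite horizon, the classical certificate is a non-negative supermartingale [12]. Several relaxations are known. A $c$-martingale may increase by $c$ per step in expectation, but its bound grows with the horizon [16,17]. A $k$-inductive certificate need only be a supermartingale every $k$ steps [2]. Xue [19] obtained weaker one-step and $k$-step conditions by relaxing the equations of [22]. The infinite-horizon conditions in this list all keep one drift inequality without slack. If the system can be trapped away from the target and the noise is full-dimensional, that inequality forces a polynomial certificate to be constant (Proposition 3).

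The present paper removes this obstruction for systems on a bounded invariant set. Fix a resolution $\delta$.

1. Under a small-ball assumption on the noise, a $c$-martingale whose inequalities hold between nearby states gives an infinite-horizon bound (Theorem 1). The condition contains the upper-bound conditions of [19].
2. Under the same assumption, polynomials of an explicit degree certify every upper or lower bound that survives $6\delta$-perturbations with margin $\varepsilon$ (Theorem 2). No continuity, density, mixing or absorption hypothesis is used. The constant in Theorem 1 is optimal for $p\le1/2$. The order of the degree is optimal for this form of condition when $p\le\delta\le1/24$ (Proposition 4).
3. For continuous systems with compact data whose trajectories almost surely enter the target or a robust trap, every strict upper bound on the true probability has a polynomial certificate (Corollary 1).
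4. A second convex condition is sound without the small-ball assumption. If an expected transient time is finite, its degree is nearly linear in $1/\delta$ and logarithmic in that time (Theorem 3).

### Related Work

Discretization-based methods verify a finite abstraction of the system. Tkachev and Abate [18] identified absorbing sets as the central difficulty over the infinite horizon. Meng and Liu [10] constructed abstractions that are complete up to perturbations that are small in mean. The perturbations used here are uniformly small, so they cannot carry mass out of a robust trap.

Among discretization-free methods, complete proof rules are known when certificates are unrestricted functions [1,9,20]. Later $k$-inductive conditions retain a multi-step supermartingale requirement [11]. The closest results are those of Xue and Ong [23] and Xue [21], which concern lower bounds on reach-avoid probabilities. The first gives semicontinuous certificates for compact initial sets. The second gives polynomial certificates for continuous dynamics with uniformly absolutely continuous transitions, by a qualitative approximation argument. We know of no earlier converse theorem for upper bounds of the kind proved here, with a convex condition, polynomial certificates and a degree independent of the time scales of the system.

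Several ingredients are borrowed. That small perturbations on a bounded domain reduce unbounded reachability to a finite question goes back, for non-stochastic systems, to Fränzle [4]; see also [3]. Robustness likewise underlies the deterministic converse theorems of [8,14]. Waiting times of order $p^{-N}$ are familiar from value iteration for finite Markov decision processes [5]. Discounted value functions serve as lower certificates in [20], and our smoothing kernel is a classical needle polynomial [6].

Section 2 states the problem and recalls existing conditions. Section 3 presents the main condition, its converse and its sharpness. Section 4 gives the second condition, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $1_A$ is the indicator of $A$, and $a^+=\max\{a,0\}$. Constants in $O(\cdot)$ depend only on the dimension $n$.

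### 2.1 Problem Statement

Consider the system
$$x_{t+1}=f(x_t,\theta_t),\qquad t\in\mathbb N, \tag{1}$$
where the $\theta_t$ are i.i.d. with law $\mathbb P$ on a Borel set $\Theta\subseteq\mathbb R^m$.

**Assumption 1.** The state set $\mathcal X\subseteq[0,1]^n$ is Borel, and $f:\mathcal X\times\Theta\to\mathcal X$ is Borel.

This is the invariance assumption of [19], for a bounded set after rescaling. Let $\mathcal X_0\subseteq\mathcal X$ be a nonempty initial set and $\mathcal X_r\subsetneq\mathcal X$ a nonempty Borel target. Write
$$\mathcal Y=\mathcal X\setminus\mathcal X_r,\qquad Pv(x)=\mathbb E[v(f(x,\theta))],\qquad B_\rho(x)=\{y\in\mathcal X:\|y-x\|<\rho\}.$$

**Definition 1.** Let $V(x)$ be the probability that the trajectory of (1) from $x$ enters $\mathcal X_r$ at some time $t\ge0$. The verification problem is to certify $\epsilon_1\le V\le\epsilon_2$ on $\mathcal X_0$.

**Definition 2.** A *$\rho$-path* from $x$ is a sequence with $x_0=x$, $y_t\in B_\rho(x_t)$ and $x_{t+1}=f(y_t,\theta_t)$, where $\theta_t\in\Theta$. It *hits* if $\tau=\inf\{t:y_t\in\mathcal X_r\}$ is finite. A *$\rho$-strategy* chooses each $y_t$ as a Borel function of $\theta_0,\dots,\theta_{t-1}$. The supremum and infimum of the hitting probability over all $\rho$-strategies are denoted by $\overline V_\rho(x)$ and $\underline V_\rho(x)$.

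Clearly $\underline V_\rho\le V\le\overline V_\rho$. Let $G_\rho$ be the set of states from which some $\rho$-path hits. It is a union of balls, hence open in $\mathcal X$. The *robust trap* is
$$R=\bigcup_{\rho>0}(\mathcal X\setminus G_\rho).$$
If $x\notin G_\rho$, then $B_{\rho/2}(x)$ is disjoint from $G_{\rho/2}$. Hence $R$ is also open in $\mathcal X$.

Fix $\delta\in(0,1]$. Partition $\mathcal Y$ into nonempty Borel *cells* $C_1,\dots,C_N$ of diameter at most $\delta$, with $N\le\lceil1/\delta\rceil^n$.

**Assumption 2.** There is $p\in(0,1]$ such that, for all $y\in\mathcal Y$ and $\theta^*\in\Theta$,
$$\mathbb P\big(\|f(y,\theta)-f(y,\theta^*)\|\le\delta\big)\ge p.$$

Under this assumption we set
$$T=\sum_{i=1}^Np^{-i}.$$
This is the mean waiting time for $N$ consecutive successes of probability $p$.

The next assumption is used only where stated.

**Assumption 3.** The sets $\mathcal X$, $\mathcal X_0$ and $\Theta$ are compact, $f$ is continuous, and $\Theta$ is the support of $\mathbb P$.

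It implies Assumption 2 for every $\delta$. Indeed, by uniform continuity, $\Theta$ is covered by finitely many relatively open balls on which every $f(y,\cdot)$ varies by at most $\delta$, and each ball has positive probability.

### 2.2 Reachability Verification Based on Supermartingales and Equation Relaxations

The classical condition [12] asks for a Borel function $v$ with
$$v\ge0\ \text{on }\mathcal X,\qquad v\ge1\ \text{on }\mathcal X_r,\qquad Pv\le v\ \text{on }\mathcal Y, \tag{2}$$
and gives $V\le v$. It loses nothing among Borel functions, since $V$ itself satisfies it [20]. The conditions of [19] are as follows.

**Proposition 1** ([19, Propositions 7 and 14]). *Let $k\ge1$ and $c\ge0$. Suppose bounded Borel functions $v,w$ satisfy*
$$\begin{cases}
v\le\epsilon&\text{on }\mathcal X_0,\\
v\ge P^kv,\quad v\ge P^kw-w&\text{on }\mathcal Y,\\
v\ge1&\text{on }\mathcal X_r,\\
Pv\le v+c&\text{on }\mathcal X\ \text{(required only if }k\ge2).
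\end{cases}\tag{3}$$
*Then $V\le k\epsilon+k(k-1)c/2$ on $\mathcal X_0$.*

**Proposition 2** ([19, Proposition 9]; see also [20]). *If $\lambda\in(0,1)$ and a bounded Borel function $u$ satisfy*
$$u\le\lambda Pu\ \text{on }\mathcal Y,\qquad u\le1\ \text{on }\mathcal X_r, \tag{4}$$
*then $u\le V$ on $\mathcal X$.*

## 3 Reachability Verification

We begin by comparing (2) and (3). The proofs in [19] show that a function $v$ satisfying (3) dominates the reachability probability of the $k$-fold composition, so $v\ge0$. Then $\tilde v=\sum_{i<k}P^iv$ satisfies (2), because $P\tilde v-\tilde v=P^kv-v$. Moreover $\tilde v\le k\epsilon+k(k-1)c/2$ on $\mathcal X_0$. Any condition containing (2) therefore recovers the bounds of Proposition 1.

Both conditions have the following defect, an instance of the minimum principle.

**Proposition 3.** *Let $K\subseteq\mathcal Y$ be nonempty and compact, with $f(K\times\Theta)\subseteq K$. Suppose that for each $x\in K$ the support of the law of $f(x,\theta)$ has nonempty interior. Then every real-analytic $v$ on $\mathbb R^n$ that satisfies (2), or (3) for any $k$, is a constant $\ge1$.*

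*Proof.* Start the system at a minimizer $x_0$ of $v$ on $K$. Since $x_k\in K$ and $P^kv(x_0)\le v(x_0)$, we have $v(x_k)=v(x_0)$ almost surely. Conditioning on $x_{k-1}$ gives $z\in K$ with $v(f(z,\theta))=v(x_0)$ almost surely. Thus $v$ is constant on an open set, and hence everywhere. Finally, $v\ge1$ on $\mathcal X_r$. ∎

**Example 1.** Up to rescaling, take $\mathcal X=[-1,1]$, $\mathcal X_r=[\frac12,1]$, $\mathcal X_0=\{0\}$ and
$$f(x,\theta)=\tfrac32x-x^3+\theta,\qquad\theta\text{ uniform on }[-0.1,0.1].$$
Here $|f|\le0.81$. The set $K=[-0.9,-0.5]$ is mapped into $[-0.81,-0.52]$, so $K\subseteq R$. From $(-\frac12,\frac12)$, ten consecutive outward disturbances of size at least $0.05$ force an exit. Hence the trajectory from $0$ almost surely enters $K\cup(-K)$, and $V(0)=\frac12$ by symmetry. By Proposition 3, no polynomial certifies an upper bound below $1$ through (2) or (3).

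### 3.1 A Sufficient Condition

**Theorem 1.** *Under Assumptions 1 and 2, let $c\ge0$ and let $v,w:\mathcal X\to[0,\infty)$ be bounded Borel functions such that*
$$\begin{cases}
Pv(y)\le v(y),&\forall y\in\mathcal Y,\\
Pw(y)\le w(x)+c,&\forall y\in\mathcal Y,\ x\in\mathcal X\text{ with }\|x-y\|\le3\delta,\\
v(y)+w(x)\ge1,&\forall y\in\mathcal X_r,\ x\in\mathcal X\text{ with }\|x-y\|\le3\delta.
\end{cases}\tag{5}$$
*Then $V\le v+w+cT$ on $\mathcal X$. If $v=0$, then also $\overline V_\delta\le w+cT$.*

The bound $\epsilon_2$ is certified by adding the constraint $v+w+cT\le\epsilon_2$ on $\mathcal X_0$. All constraints are affine in $(v,w,c)$, and the cells enter only through their number. For $w=0$ and $c=0$, condition (5) is (2).

The proof rests on a finite comparison principle.

**Lemma 1.** *Let $(U_j)$ and $(W_j)$ be real vectors on a finite index set, of which at most $N$ indices are called active. Let $c\ge0$. Suppose that $U_j\le W_j$ for inactive $j$, and that for each active $i$ there is a random index $J$ with*
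$$\mathbb E[U_J]>U_i,\qquad\mathbb P(U_J>U_i)\ge p,\qquad\mathbb E[W_J]\le W_i+c.$$
*Then $U_j\le W_j+cT$ for all $j$.*

*Proof.* Put $t_r=\sum_{i=N-r+1}^Np^{-i}$, so that $0=t_0<\dots<t_N=T$. Since $(1-p)T=p^{-N}-1$,
$$t_r=1+p\,t_{r-1}+(1-p)T,\qquad1\le r\le N. \tag{6}$$
For active $i$, let $r(i)$ be the number of active $j$ with $U_j\ge U_i$. For inactive $i$, let $r(i)=0$. If $i$ is active and $U_J>U_i$, then $r(J)\le r(i)-1$. Hence (6) gives $\mathbb E[t_{r(J)}]\le t_{r(i)}-1$.

Suppose that $\Delta=\max_j(U_j-W_j-ct_{r(j)})$ is positive. The maximum is then attained at an active $i$, and
$$U_i<\mathbb E[U_J]\le\Delta+\mathbb E[W_J]+c\,\mathbb E[t_{r(J)}]\le\Delta+W_i+ct_{r(i)}=U_i.$$
This is a contradiction. ∎

*Proof of Theorem 1.* Partition $\mathcal X_r$ into further nonempty Borel cells $C_{N+1},\dots,C_M$ of diameter at most $\delta$. Define
$$W_j=\Big(\sup_{C_j}Pw-c\Big)^+\quad(j\le N),\qquad W_j=\sup_{C_j}(1-v)^+\quad(j>N).$$
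If $\operatorname{dist}(z,C_j)<2\delta$, then all of $C_j$ lies within $3\delta$ of $z$. So (5) and $w\ge0$ give
$$W_j\le w(z)\quad\text{whenever }z\in\mathcal X\text{ and }\operatorname{dist}(z,C_j)<2\delta. \tag{7}$$

For $U\in[0,1]^M$, write $\hat U(z)=\max\{U_j:\operatorname{dist}(z,C_j)<\delta\}$. For $\gamma\in(0,1)$, the equations
$$U_i=\gamma\sup_{C_i}P\hat U\quad(i\le N),\qquad U_j=W_j\quad(j>N)$$
define a monotone contraction. They therefore have a unique solution, which is nondecreasing in $\gamma$.

We apply Lemma 1 to this solution, calling $i$ active if $i\le N$ and $U_i>0$. Inactive indices satisfy $U_j\le W_j$. Let $i$ be active. Since $\gamma<1$, some $y\in C_i$ has $P\hat U(y)>U_i$. Hence there are $\theta^*\in\Theta$ and $j^*$ with
$$\operatorname{dist}(f(y,\theta^*),C_{j^*})<\delta,\qquad U_{j^*}>U_i.$$
Let $J=J(\theta)$ be the first index that maximizes $U_j$ subject to $\operatorname{dist}(f(y,\theta),C_j)<2\delta$. The three hypotheses hold:

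- We have $\mathbb E[U_J]\ge P\hat U(y)>U_i$.
- The index $j^*$ is admissible whenever $\|f(y,\theta)-f(y,\theta^*)\|\le\delta$. So $\mathbb P(U_J>U_i)\ge p$ by Assumption 2.
- By (7), $\mathbb E[W_J]\le Pw(y)\le W_i+c$.

Thus $U_j\le W_j+cT$ for all $j$. Let $\gamma\uparrow1$, and denote the limit again by $U$. Using (7), we obtain
$$\hat U\le w+cT\ \text{on }\mathcal X,\qquad P\hat U\le U_i\ \text{on }C_i\quad(i\le N).$$

Take any $\delta$-strategy from $x$, and let $j(y)$ be the index of the cell containing $y$. Since $U_{j(y_t)}\le\hat U(x_t)$, the process $U_{j(y_{t\wedge\tau})}$ is a non-negative supermartingale. Consequently,
$$\mathbb E\big[(1-v(y_\tau))^+\,1_{\{\tau<\infty\}}\big]\le\hat U(x)\le w(x)+cT. \tag{8}$$
For $v=0$, this is the second assertion. In general, take the strategy $y_t=x_t$. The first line of (5) gives $\mathbb E[v(x_\tau)1_{\{\tau<\infty\}}]\le v(x)$. Adding this to (8) proves the first assertion. ∎

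### 3.2 Polynomial Certificates

The slack $c$ must be of order at most $1/T$, which is very small. It is nevertheless enough, because a margin in space makes polynomial approximation exponentially accurate. For $\eta\in(0,1)$, put
$$D(\eta)=4n\Big\lceil\frac1\delta\ln\frac{48n}{\delta\eta}\Big\rceil.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *For every function $q:\mathcal X\to[0,2]$ and every $r\ge0$, there is a polynomial $g$ of degree at most $D(\eta)$ such that*
$$q(y)\le g(x)\le\sup_{B_{r+3\delta}(x)}q+\eta\qquad\text{for all }x,y\in\mathcal X\text{ with }\|x-y\|\le r.$$

**Lemma 3.** *Let $\rho>0$, and let $a\ge0$ be bounded and Borel. There is a lower semicontinuous $H:\mathcal X\to[0,\infty]$ such that*
$$H(x)=\sup_{B_\rho(x)}q,\qquad\text{where }q=1\text{ on }\mathcal X_r\text{ and }q=a+PH\text{ on }\mathcal Y.$$
*Moreover, $H(x)$ is at most the supremum of $\mathbb E[1_{\{\tau<\infty\}}+\sum_{t<\tau}a(y_t)]$ over $\rho$-strategies from $x$.*

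**Theorem 2.** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1]$. There are polynomials $w$ and $u$ of degree at most*
$$D\Big(\frac{\varepsilon^2}{32T}\Big)=O\Big(\delta^{-n-1}\ln\frac1p+\delta^{-1}\ln\frac2{\delta\varepsilon}\Big) \tag{9}$$
*such that $w$ satisfies (5) with $v=0$ and $c=\varepsilon^2/(16T)$, $u$ satisfies (4) with $\lambda=1-\varepsilon/(4T)$, and*
$$\underline V_{6\delta}-\varepsilon\le u\le V\le w+cT\le\overline V_{6\delta}+\varepsilon\qquad\text{on }\mathcal X.$$

*Proof.* Put $\eta=\varepsilon^2/(32T)$, so that $c=2\eta$. The estimate (9) follows from $T\le Np^{-N}$ and $N\le\lceil1/\delta\rceil^n$.

Take $H$ and $q$ from Lemma 3 with $\rho=6\delta$ and $a=0$. Then $H\le\overline V_{6\delta}\le1$, and so $PH\le q$ on all of $\mathcal X$. Apply Lemma 2 to $q$ with $r=3\delta$, and set $w=g+\eta$. For $\|x-y\|\le3\delta$,
$$q(y)+\eta\le w(x)\le H(x)+2\eta.$$
Thus $w\ge\eta$ on $\mathcal X$, and $w(x)\ge1+\eta$ if $y\in\mathcal X_r$. Also,
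$$Pw(y)\le PH(y)+2\eta\le q(y)+2\eta\le w(x)+\eta<w(x)+c.$$
So (5) holds, and Theorem 1 gives $V\le w+cT$. Finally, $w+cT\le H+4\eta T<\overline V_{6\delta}+\varepsilon$.

The construction of $u$ uses Lemma 1 a second time and is given in the Appendix. ∎

The two theorems determine exactly what polynomials can certify through (5) with $v=0$.

**Corollary 1.** *Let Assumptions 1 and 3 hold.*

*(a) Over all $\delta$, the infimum of the bounds $\epsilon_2$ certified by (5) with $v=0$ and polynomial $w$ equals $\lim_{\rho\downarrow0}\sup_{\mathcal X_0}\overline V_\rho$.*

*(b) Suppose that $\mathcal X_r$ is closed and that the trajectory from each initial state almost surely enters $\mathcal X_r\cup R$. Then every $\epsilon_2>\sup_{\mathcal X_0}V$ has such a certificate.*

*(c) If $\mathcal X_r$ is open in $\mathcal X$, every $\epsilon_1<\inf_{\mathcal X_0}V$ has a polynomial certificate (4).*

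*Proof.* Part (a) follows from Theorems 1 and 2.

For the other parts, take $\rho_i\downarrow0$, states $x^i\in\mathcal X_0$ and arbitrary $\rho_i$-strategies from $x^i$. Pass to a subsequence with $x^i\to x\in\mathcal X_0$. For every disturbance sequence and every $t$, continuity shows that $x^i_t$ and $y^i_t$ converge to the state $x_t$ of (1) started at $x$.

In case (b), suppose that this trajectory enters $R$ at time $t$ without having visited $\mathcal X_r$. For large $i$ we then have $y^i_s\notin\mathcal X_r$ for $s<t$, and $x^i_t\notin G_{\rho_i}$. So the $i$th path never hits. By Fatou's lemma, the upper limit of the hitting probabilities is at most $V(x)$. Choosing nearly optimal states and strategies gives $\lim_{\rho\downarrow0}\sup_{\mathcal X_0}\overline V_\rho=\sup_{\mathcal X_0}V$.

In case (c), $x_t\in\mathcal X_r$ implies that the $i$th path hits for large $i$. Fatou's lemma now gives $\lim_{\rho\downarrow0}\inf_{\mathcal X_0}\underline V_\rho=\inf_{\mathcal X_0}V$. Theorem 2 completes both cases. ∎

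In Example 1, polynomials therefore certify every $\epsilon_2>\frac12$ through (5), whereas through (3) they certify none below $1$. Some hypothesis is needed in (b): for the identity map on $[0,1]$, $V=0$ off the target but $\overline V_\rho=1$.

**Remark 1.** Suppose that $f$ is polynomial, $\Theta$ is compact, and $\mathcal X,\mathcal X_0,\mathcal X_r$ are compact basic semialgebraic sets. The polynomial $w$ above satisfies its inequalities strictly, and its drift inequality holds for all $y\in\mathcal X$. By Putinar's theorem [13], a polynomial that is positive on such a set, described with a ball constraint, lies in the associated quadratic module. So $w$ is feasible for a sum-of-squares program of some finite order. The bound (9) concerns the certificate and not the multipliers.

### 3.3 Sharpness

**Proposition 4.** *(a) For every $N\ge1$ and $p\le\frac12$, the constant $T$ in Theorem 1 cannot be replaced by a smaller number depending only on $N$ and $p$.*

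*(b) Let $p\le\delta\le\frac1{24}$ and $0<\varepsilon\le\frac12$. Let $T'$ be any constant that makes Theorem 1 valid for all systems satisfying Assumptions 1 and 2 with these $n,\delta,p$. One such system has $\overline V_{6\delta}=0$ on $\mathcal X_0$, and yet any polynomials $v,w$ satisfying (5) and $v+w+cT'\le\varepsilon$ on $\mathcal X_0$ obey*
$$\max\{\deg v,\deg w\}\ge\frac1{20\delta}\Big(\big((4\delta)^{-n}-5\big)\ln\frac1p+\ln\frac1\varepsilon\Big).$$

The proof is in the Appendix. Since $(4\delta)^{-n}\ge6$ and $p\le\delta$, this bound matches (9) up to a factor depending on $n$. It is a statement about conditions of the form (5), not about all proof methods.

## 4 Reachability Verification with a Pathwise Auxiliary Function

The constant $T$ covers the slowest system at resolution $\delta$. For faster systems, the auxiliary function can instead mark states from which the target is unreachable. No drift inequality is needed at such states, and the following condition exploits this while remaining convex.

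**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $c\ge0$ and bounded Borel functions $v,w$ satisfy*
$$\begin{cases}
v(x)\ge0,&\forall x\in\mathcal X,\\
v(x)\ge1,\quad w(x)\ge Nc,&\forall x\in\mathcal X_r,\\
Pv(x)\le v(x)-w(x),&\forall x\in\mathcal Y,\\
w(f(y,\theta))\le w(x)+c,&\forall\theta\in\Theta,\ x,y\in\mathcal Y\text{ with }\|x-y\|\le\delta,
\end{cases}\tag{10}$$
*then $V\le v$ on $\mathcal X$.*

*(b) Put $G=G_{6\delta}$. Suppose that $S\in[1,\infty)$ bounds $\mathbb E\sum_{t<\tau}1_G(y_t)$ for all starting states and all $6\delta$-strategies. Then, for every $\varepsilon\in(0,1]$, condition (10) has a polynomial solution with $v\le\overline V_{6\delta}+\varepsilon$ on $\mathcal X$, of degree at most*
$$D\Big(\frac{\varepsilon}{8NS}\Big)=O\Big(\delta^{-1}\ln\frac{2S}{\delta\varepsilon}\Big).$$

*Proof.* (a) Let $x\in\mathcal Y$ with $V(x)>0$. Consider sequences $x=x_0,\dots,x_l$ that first enter $\mathcal X_r$ at time $l$ and satisfy $x_{t+1}=f(y_t,\theta_t)$ for some $y_t$ in the cell of $x_t$. A trajectory of (1) provides one. Take a shortest one.

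If $x_s$ and $x_t$ shared a cell for some $s<t<l$, then using $(y_t,\theta_t)$ at time $s$ would shorten the sequence. Hence $l\le N$. It follows that $Nc\le w(x_l)\le w(x)+lc$, so $w(x)\ge0$.

Thus $Pv\le v$ on $\mathcal Y\cap\{V>0\}$. The process $v(x_t)$, stopped on entering $\mathcal X_r\cup\{V=0\}$, is a non-negative supermartingale. After visiting $\{V=0\}$, a trajectory almost surely never enters $\mathcal X_r$. Therefore $V\le v$.

(b) Put $\kappa=\varepsilon/(2S)$ and $\eta=\kappa/(4N)$. Lemma 3 with $\rho=6\delta$ and $a=\kappa1_G$ gives
$$0\le q\le H\le\overline V_{6\delta}+\varepsilon/2\le2.$$
Lemma 2 with $r=3\delta$ gives a polynomial $v$ with $q\le v\le H+\eta$. Hence $0\le v\le\overline V_{6\delta}+\varepsilon$, $v\ge1$ on $\mathcal X_r$, and
$$v-Pv\ge\kappa1_G-\eta\quad\text{on }\mathcal Y. \tag{11}$$

Let $L$ be the set of points $y_0$ of hitting $6\delta$-paths. Then $\mathcal X_r\subseteq L$ and $1_G(x)=\sup_{B_{6\delta}(x)}1_L$. Moreover, $f(y,\theta)\in G$ implies $y\in L$. Lemma 2, applied to $1_L$ with $r=3\delta$, gives a polynomial $\chi$ with
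$$1_L(y)\le\chi(x)\le1_G(x)+\eta\qquad\text{for }\|x-y\|\le3\delta.$$
For such $x,y$ and every $\theta$, we obtain $\chi(f(y,\theta))\le1_L(y)+\eta\le\chi(x)+\eta$.

Set $w=\kappa(\chi-\frac12)$ and $c=\kappa\eta$. The last line of (10) holds, and $w\ge\kappa/2\ge Nc$ on $\mathcal X_r$. Finally,
$$w\le\kappa1_G+\kappa\eta-\kappa/2\le\kappa1_G-\eta,$$
so (11) gives the third line of (10). ∎

Like (5), condition (10) is affine in $(v,w,c)$ and reduces to (2) when $w=0$ and $c=0$. The slack constructed for it is polynomial in $\delta$, $\varepsilon$ and $1/S$.

**Remark 2.** Call the system *accessible* if every state is led into $\operatorname{int}\mathcal X_r\cup R$ by some finite disturbance sequence. The next proposition, proved in the Appendix, indicates the scope of Corollary 1(b) and Theorem 3(b). For the bifurcations of invariant sets under bounded noise that lie behind its second part, see [7].

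**Proposition 5.** *Let Assumptions 1 and 3 hold.*

*(a) In an accessible system, the trajectory from every state almost surely enters $\mathcal X_r\cup R$. Moreover, one finite $S$ is valid in Theorem 3(b) for all small $\delta$.*

*(b) Let $f(x,\theta)=F(x)+\sigma\theta$ leave $\mathcal X$ invariant for all $\sigma\in[\sigma_0,\sigma_1]$, where $\sigma_0>0$. Suppose that $\Theta$ is convex with $0\in\operatorname{int}\Theta$, and that $\mathcal X_r$ is the closure of its interior. Then the system is accessible for all but at most $\operatorname{vol}\mathcal X/(\sigma_0^n\operatorname{vol}\Theta)$ values of $\sigma$ in this interval.*

## 5 Conclusion

On a bounded invariant set, the exact supermartingale inequality can be traded for an inexact one that holds between nearby states. Under a small-ball assumption, this gives a convex condition that contains the upper-bound conditions of [19], with a sharp constant and polynomial certificates of sharp degree order. The slack in Theorem 2 is too small for routine numerical work, and Theorem 3 improves it when the transient time is moderate. Unbounded state sets and degree bounds for sum-of-squares multipliers are not treated here.

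## References

[1] A. Abate, M. Giacobbe, and D. Roy. Quantitative supermartingale certificates. arXiv:2504.05065, 2025.

[2] M. Anand, V. Murali, A. Trivedi, and M. Zamani. k-inductive barrier certificates for stochastic systems. In *HSCC*, 2022.

[3] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

[4] M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In *CSL*, 1999.

[5] S. Haddad and B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science*, 735, 2018.

[6] A. Kroó and J. J. Swetits. On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. *Constructive Approximation*, 8, 1992.

[7] J. S. W. Lamb, M. Rasmussen, and C. S. Rodrigues. Topological bifurcations of minimal invariant sets for set-valued dynamical systems. arXiv:1105.5018, 2011.

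[8] J. Liu. Converse barrier functions via Lyapunov functions. arXiv:2007.11086, 2020.

[9] R. Majumdar and V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. arXiv:2404.19724, 2024.

[10] Y. Meng and J. Liu. Robustly complete finite-state abstractions for verification of stochastic systems. arXiv:2205.01854, 2022.

[11] M. A. Oumer, V. Murali, and M. Zamani. k-inductive and interpolation-inspired barrier certificates for stochastic dynamical systems. arXiv:2504.15412, 2025.

[12] S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Transactions on Automatic Control*, 52(8), 2007.

[13] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana University Mathematics Journal*, 42, 1993.

[14] S. Ratschan. Converse theorems for safety and barrier certificates. arXiv:1701.03948, 2017.

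[15] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, 2nd edition, 1990.

[16] C. Santoyo, M. Dutreix, and S. Coogan. A barrier function approach to finite-time stochastic system verification and control. *Automatica*, 125, 2021.

[17] J. Steinhardt and R. Tedrake. Finite-time regional verification of stochastic non-linear systems. *International Journal of Robotics Research*, 31(7), 2012.

[18] I. Tkachev and A. Abate. Characterization and computation of infinite-horizon specifications over Markov processes. *Theoretical Computer Science*, 515, 2014.

[19] B. Xue. Reachability verification for stochastic discrete-time dynamical systems. arXiv:2302.09843, 2023.

[20] B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2408.15572, 2024.

[21] B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.

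[22] B. Xue, R. Li, N. Zhan, and M. Fränzle. Reach-avoid analysis for stochastic discrete-time systems. In *ACC*, 2021.

[23] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

## Appendix

**The proof of Lemma 2.** For $z\in\mathbb R^n$, let
$$h(z)=\sup\{q(y):y\in\mathcal X,\ \|y-z\|<r+2\delta\},$$
with $\sup\emptyset=0$. This function is lower semicontinuous and has values in $[0,2]$. If $x,y\in\mathcal X$, $\|x-y\|\le r$ and $\|z-x\|\le\delta$, then
$$q(y)\le h(z)\le\sup_{B_{r+3\delta}(x)}q. \tag{12}$$

Let $l=D(\eta)/(4n)$, and let $\mathrm{Ch}_l$ be the Chebyshev polynomial of degree $l$. Define
$$\varphi(t)=Z^{-1}\,\mathrm{Ch}_l\Big(1+\frac{\delta^2-t^2}2\Big)^2,\qquad\text{with }Z\text{ chosen so that }\int_{-\delta}^{\delta}\varphi=1.$$
For $\delta\le|t|\le2$, the argument of $\mathrm{Ch}_l$ lies in $[-1,1]$, so $\varphi(t)\le1/Z$. For $|t|\le\delta/2$, the argument is at least $1+3\delta^2/8$. The inequalities $\mathrm{Ch}_l(1+s)\ge\frac12(1+\sqrt{2s})^l$ and $1+\frac{\sqrt3}2\delta\ge e^{\delta/2}$ then give $Z\ge\delta e^{l\delta}/4$. Hence $3/Z\le\eta/(4n)$.

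Put
$$g(x)=\int_{[-1,2]^n}h(z)\prod_{i=1}^n\varphi(x_i-z_i)\,dz.$$
This is a polynomial of degree at most $4ln$. For $x\in[0,1]^n$, the kernel is non-negative and has mass $1$ on $\{\|z-x\|\le\delta\}$. Its mass on the rest of $[-1,2]^n$ is at most $(1+3/Z)^n-1\le e^{\eta/4}-1\le\eta/2$. The claim follows from (12) and $0\le h\le2$. ∎

**The proof of Lemma 3.** Let $H_0=0$ and $H_{t+1}(x)=\sup_{B_\rho(x)}q_t$, where $q_t=1$ on $\mathcal X_r$ and $q_t=a+PH_t$ on $\mathcal Y$. Each $H_t$ is bounded and lower semicontinuous, and the sequence is nondecreasing. Its limit $H$ satisfies the stated equation, by monotone convergence and an exchange of suprema.

For rational $\alpha$, the set $\{H_{t+1}>\alpha\}$ is the union of the balls $B_\rho(y)$ with $q_t(y)>\alpha$, and countably many of them suffice. So one countable set of points $y$ gives the supremum at every $x$. For $\beta>0$, choosing its first point in $B_\rho(x)$ with $q_t(y)>H_{t+1}(x)-\beta$ is a Borel selection. Using these selections for $t=k-1,\dots,0$ gives a strategy with expected payoff at least $H_k(x)-k\beta$. Let $\beta\downarrow0$ and then $k\to\infty$. ∎

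**The proof of Theorem 2 (lower bound).** Put $c'=2(1-\lambda)$, so that $c'T=\varepsilon/2$. The contraction principle gives a Borel function $H:\mathcal X\to[0,1]$ with
$$H(x)=\inf_{B_{3\delta}(x)}q,\qquad\text{where }q=1\text{ on }\mathcal X_r\text{ and }q=\lambda PH\text{ on }\mathcal Y.$$
Measurability is preserved because an infimum over open balls is upper semicontinuous.

*Step 1: $\underline V_{6\delta}\le H+\varepsilon/2$.* Let $W_0=1$ and $W_i=\inf_{C_i}q$ for $1\le i\le N$. Choose $b_i\in C_i$ with $q(b_i)\le W_i+1-\lambda$. Then $PH(b_i)\le W_i+c'$.

For $z\in\mathcal X$, let $j(z)$ be the first index minimizing $W_j$ among $1\le j\le N$ with $\operatorname{dist}(z,C_j)<3\delta$. If there is none, let $j(z)=0$. In both cases $W_{j(z)}\le H(z)$.

For $U\in[0,1]^N$, put $U_0=1$ and
$$\check U(z)=\min\{U_j:1\le j\le N,\ \|z-b_j\|<5\delta\},$$
with $\min\emptyset=1$. By the triangle inequality,
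$$\check U(z)\le U_{j(z')}\quad\text{whenever }\|z-z'\|\le\delta. \tag{13}$$

For $\gamma\in(0,1)$, let $U$ be the unique solution of $U_i=\gamma P\check U(b_i)$, $1\le i\le N$. It is nondecreasing in $\gamma$. Call $i\ge1$ active if $U_i>0$, so that inactive indices satisfy $U_j\le W_j$. For active $i$, take $J=j(f(b_i,\theta))$. The hypotheses of Lemma 1 hold with slack $c'$:

- By (13), $\mathbb E[U_J]\ge P\check U(b_i)>U_i$.
- Some $\theta^*$ has $\check U(f(b_i,\theta^*))>U_i$. So $\mathbb P(U_J>U_i)\ge p$, by (13) and Assumption 2.
- We have $\mathbb E[W_J]\le PH(b_i)\le W_i+c'$.

Thus $U_j\le W_j+\varepsilon/2$ for all $j$. In the limit $\gamma\uparrow1$, we get $U_i=P\check U(b_i)$ and $\check U(z)\le U_{j(z)}\le H(z)+\varepsilon/2$.

Consider the strategy that moves from $x_t$ to a point $b_j$ attaining $\check U(x_t)$, and stays at $x_t$ if no $b_j$ is in range. It hits exactly in the latter case, where $\check U(x_t)=1$. Under this strategy $\check U(x_{t\wedge\tau})$ is a non-negative martingale. Hence $\underline V_{6\delta}\le\check U\le H+\varepsilon/2$.

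*Step 2: smoothing.* Apply Lemma 2 to $1-q$ with $r=0$ and $\eta=\varepsilon^2/(32T)$, and subtract the result from $1$. This gives a polynomial $g$ with $H-\eta\le g\le q$. Put $u=g-\varepsilon/4$. Then $u\le1$ on $\mathcal X_r$, and on $\mathcal Y$,
$$u\le\lambda PH-\frac\varepsilon4\le\lambda Pu+\eta-(1-\lambda)\frac\varepsilon4=\lambda Pu-\eta.$$
So (4) holds, and $u\le V$ by Proposition 2. Finally, $u\ge H-\eta-\varepsilon/4\ge\underline V_{6\delta}-\varepsilon$. ∎

**The proof of Proposition 4.** (a) Let $\mathcal X=\{a_0,\dots,a_N\}$ consist of points at mutual distance greater than $3\delta$, and let $\mathcal X_r=\{a_0\}$ be absorbing. From $a_r$ with $r\ge1$, the system moves to $a_{r-1}$ with probability $p$ and to $a_N$ otherwise. Assumption 2 holds because $p\le\frac12$, and $V=1$.

By (6), the choice $v=0$, $w(a_r)=1-t_r/T$ and $c=1/T$ satisfies (5). Since $w(a_N)=0$, any valid constant $T'$ satisfies $1\le cT'$, that is, $T'\ge T$.

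(b) A grid of spacing $4\delta$ in $[0,1]^n$ has at least $(4\delta)^{-n}$ points. So part (a) gives
$$\ln T'\ge\big((4\delta)^{-n}-1\big)\ln(1/p). \tag{14}$$

Take $\mathcal X=[0,1]^n$, $\mathcal X_r=\{x\in\mathcal X:x_1=\frac12\}$ and $\mathcal X_0=\{0\}$. Let $f(x,\theta)=(\theta,0,\dots,0)$, with $\theta$ uniform on
$$\Theta=\{\theta\in[0,1]:|\theta-\tfrac12|\ge6\delta\}.$$
Assumption 2 holds for $p\le\delta$, and $\overline V_{6\delta}(0)=0$.

Let $v,w$ be as in the statement, of degree at most $d$. Then $c\le\varepsilon/T'$. The function $P(v+w)$ is a constant $A$. Put
$$Q(t)=(v+w)(t,0,\dots,0)-A+c.$$
By (5), $Q\ge0$ on $\Theta$, and its mean there is $c$. Also $Q(\frac12)\ge Q(0)+\frac12\ge\frac12$, so $d\ge1$.

We use two classical facts [15] about a polynomial of degree at most $k$ that is bounded in modulus by $M$ on $[\alpha,\beta]$.

- *Markov's inequality.* Its derivative is bounded on that interval by $2k^2M/(\beta-\alpha)$.
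- *Chebyshev's extremal property.* If $\alpha>0$, its modulus at $0$ is at most $M\big(\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\big)^k$.

On each of the two intervals of $\Theta$, the mean of $Q$ is at most $2c$. By Markov's inequality, $Q$ is at least half its maximum on a fraction $1/(4d^2)$ of that interval. Hence $Q\le16d^2c$ on $\Theta$.

Write $\frac12\big(Q(\frac12+t)+Q(\frac12-t)\big)=\tilde Q(t^2)$. Then $\tilde Q$ has degree at most $d/2$ and is bounded by $16d^2c$ on $[36\delta^2,\frac14]$. The extremal property gives
$$\frac12\le\tilde Q(0)\le16d^2c\Big(\frac{1+12\delta}{1-12\delta}\Big)^{d/2}\le16d^2c\,e^{18\delta d}\le\frac{16c}{\delta^2}e^{20\delta d}.$$
Therefore $20\delta d\ge\ln\big(\delta^2T'/(32\varepsilon)\big)$. The claim follows from (14) and $32/\delta^2\le p^{-4}$. ∎

**The proof of Proposition 5.** (a) Fix a state and a finite disturbance sequence leading it into $\operatorname{int}\mathcal X_r\cup R$. By continuity, for all nearby states, nearby disturbances and small $\rho$, every $\rho$-path either hits or reaches some $x_t\notin G_{2\rho}$ by the end of the sequence. The nearby disturbances have positive probability. By compactness, there are $l$, $\beta>0$ and $\rho_0>0$ such that this happens within $l$ steps with probability at least $\beta$, from every state and for every $\rho\le\rho_0$.

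Once $x_t\notin G_{2\rho}$, no $y_s$ with $s\ge t$ lies in $G_\rho$. Otherwise, concatenation would give a hitting $2\rho$-path from $x_t$. Hence $S=(l+1)/\beta$ is valid whenever $6\delta\le\rho_0$. Taking $y_t=x_t$ gives the almost-sure statement.

(b) Let $R_\sigma$ be the robust trap at amplitude $\sigma$. Let $Z_\sigma$ be the set of states that cannot be led into $\operatorname{int}\mathcal X_r\cup R_\sigma$. This set is invariant at amplitude $\sigma$. Whenever it is nonempty, choose $z_\sigma\in Z_\sigma$ and put $E_\sigma=F(z_\sigma)+\sigma_0\Theta$. Then $E_\sigma\subseteq Z_\sigma$, so $E_\sigma\cap R_\sigma=\emptyset$.

Let $\sigma<\sigma'$ be two such amplitudes. Choose $\rho>0$ with $O:=\sigma\Theta+\{e:\|e\|<\rho\}\subseteq\sigma'\Theta$. For $y\in Z_{\sigma'}$, the open set $F(y)+O$ lies in $Z_{\sigma'}$. It therefore misses $\operatorname{int}\mathcal X_r$, and hence misses its closure $\mathcal X_r$.

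By induction, every $\rho$-path at amplitude $\sigma$ from $E_{\sigma'}$ has all its points $y_t$ in sets of this form. Thus $E_{\sigma'}\subseteq R_\sigma$, and so $E_{\sigma'}\cap E_\sigma=\emptyset$. The sets $E_\sigma$ are therefore pairwise disjoint subsets of $\mathcal X$, each of volume $\sigma_0^n\operatorname{vol}\Theta$, which gives the stated count. ∎
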